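# Logarithmically Many Single-Outage Realizations Certify Low-Thrust Rendezvous Against Repeated Outages of Bounded Total Duration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Missed thrust design optimizes a reference trajectory together with recoveries from a finite list of thruster outages, although a mission may suffer any number of outages at any times. We determine how long the list must be. The setting is rendezvous in a fixed time $T$, in a gravity field with two bounded derivatives, with thrust acceleration in a fixed ball, exact navigation and no path constraints. For small $\Delta$ we give a list of at most $\log_2(T/\Delta)$ single outages of length $\Delta$. Any reference that coasts for the final $\Delta$ and can recover from each of them can also recover, causally and on time, from every outage pattern of total duration at most $c\Delta$. Here $c>0$ depends only on $T$ and the field bounds. We then find the sharp count for any fraction $\eta\in(0,1)$ in place of $c$. Suppose the terminal coast has length $\ell$ with $\Delta\ll\ell\ll\sqrt\Delta$ and, for nonlinear fields, the recoveries stay within a distance $\rho$ of the reference with $\Delta\ll\rho\ll\sqrt\Delta$. As $\Delta\to0$, the shortest list that works for all such references has $(1+o(1))\ln(T\Delta/\ell^2)/\ln(1/\eta)$ members. Both results rest on an explicit recoverability certificate for the nonlinear dynamics.

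## Nomenclature

| Symbol | Meaning |
|---|---|
| $r,\ u,\ g$ | position, commanded thrust acceleration, gravity field |
| $n^2,\ H$ | bounds on the first and second derivatives of $g$ |
| $T,\ \ell,\ t_c$ | flight time, terminal coast length, coast start $T-\ell$ |
| $O,\ \lvert O\rvert$ | outage set and its total duration |
| $\Delta,\ \eta$ | design outage duration and certified fraction of it |
| $z,\ \rho$ | position deviation from the reference and a bound on it |
| $w$ | weight charged per unit of outage time |
| $\dagger,\ j$ | labels of the reference and of a realization |

## I. Introduction

A low-thrust spacecraft must thrust for months, and each entry into safe mode interrupts it. Such *missed thrust events* (MTEs) are common in flight [1]. The requirements that guard against them are usually written for one event: Dawn was designed to survive a 28-day outage at any time, and Psyche a 10-day outage (see [2, 3] and the summary in [4]). Design tools simplify further and impose the requirement at finitely many start times. This raises two questions. What does such a design guarantee for the outages that were not modeled? How many outages have to be modeled?

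Existing work falls into *missed thrust analysis*, which tests a finished trajectory [5], and *missed thrust design*, which builds robustness into the optimization. Deterministic design methods impose recovery from selected outages, usually by optimizing the reference jointly with several recovery trajectories, or *realizations* [6–8]. Stochastic methods impose a probability constraint for one failure [9, 10] or use the mean thrust availability [11]. Two recent methods admit any number of MTEs. Shrivastava and Oguri [12] steer the mean and covariance of a linearized Markov jump model. Shibukawa, Koyama and Ozaki [13] compress the exponentially growing scenario tree by matching moments. Both approximate the state distribution, so neither guarantees arrival for every pattern in a prescribed class. Control with a single breakdown has also been studied as a game [14, 15].

Our starting point is the bi-level formulation of Sinha and Beeson [16]. They identify the central obstacle for deterministic design: faithful modeling appears to need infinitely many realizations, while computation allows few. They keep one MTE per realization and bound the outage duration over which a linearized recovery model is valid. They also observe that this bound does not characterize recoverability. To our knowledge, no earlier result derives recoverability from arbitrary outage patterns out of finitely many realizations, or bounds the number of realizations needed.

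The main idea is that a realization contains more than the answer to its own outage. It reaches the target while leaving the engine idle during a window of length $\Delta$. Blending it into the flight plan with weight $\lambda$ frees thrust of magnitude $\lambda$, in any direction, throughout that window. This thrust can repair any earlier loss, including the loss of an earlier repair.

Several ingredients have precedents. Blending scenario solutions is standard in robust control with additive disturbances [17, 18], and parameterized tube control [19] uses superposition to avoid an exponential tree. There the scenarios generate the disturbance set, whereas here they only supply spare thrust. Bounding the total outage time is a form of budgeted uncertainty [20]. Geometric spacing in time-to-go goes back to Breakwell's theory of midcourse corrections [21]. The lower bound uses Lawden's primer vector [22], and Lemma 4 uses the mechanism behind Polyak's convexity principle [23].

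Under Assumptions (A1)–(A3) below, the contributions are the following.

1. For small $\Delta$, logarithmically many single-outage realizations and a final coast of length $\Delta$ certify every pattern of total duration at most $c\Delta$. The recoveries may be arbitrary, and the logarithmic order is necessary (Theorem 1).
2. With a longer terminal coast and, in nonlinear fields, recoveries close to the reference, any fraction $\eta<1$ can be certified. We find the exact leading term of the number of realizations required as $\Delta\to0$ (Theorem 2).
3. We give an explicit causal recovery law and a nonasymptotic sufficient condition for its success (Theorem 3).

Section II states the problem and Section III constructs the recovery law. Section IV contains the theorems and proofs. Section V works out an example, and Section VI concludes.

## II. Problem Formulation

Choose units in which the maximum thrust acceleration is one. An *outage set* is a measurable set $O\subset[0,T]$, and its *onset* is $\inf O$. The motion obeys

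$$\ddot r=g(t,r)+(1-\mathbf 1_O(t))\,u(t),\qquad r\in\mathbb R^3. \tag{1}$$

A command $u$ is *admissible* if it is measurable and $|u|\le1$. Statements about commands are understood almost everywhere. A target position and velocity at time $T$ are fixed throughout.

A *reference* $(r^\dagger,u^\dagger)$ is a solution with $O=\emptyset$ and admissible $u^\dagger$ that ends at the target. A *recovery* for $O$ is an admissible command that equals $u^\dagger$ before the onset, vanishes on $O$, and steers the same initial state to the target. Its *excursion* is $\max_t|r(t)-r^\dagger(t)|$. As in [16], a recovery is computed for one known outage set.

In flight the future outages are unknown. A *recovery law* assigns an admissible command $u[O]$ to each $O$, with $u[\emptyset]=u^\dagger$. It must be causal: if $O$ and $O'$ agree on $[0,t]$, then so do $u[O]$ and $u[O']$. The reference is *$b$-tolerant* if one recovery law reaches the target at time $T$ for every $O$ with $|O|\le b$. The number of outages is unrestricted, and they may interrupt recovery maneuvers.

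**Definition.** Let $\eta\in(0,1)$, $\ell\ge\Delta$ and $\rho\in(0,\infty]$. A list of outage sets $O_1,\dots,O_N$ with $|O_j|\le\Delta$ is *sufficient* if the following holds for every initial state. Each reference that coasts on $[T-\ell,T]$, and has a recovery of excursion at most $\rho$ for every $O_j$, is $\eta\Delta$-tolerant. The least length of a sufficient list is denoted by $N^*(\eta;\Delta,\ell,\rho)$.

The list is thus fixed before the reference is optimized. Its members may themselves contain many outages.

## III. Methodology

### A. Weights From Single-Outage Realizations

Consider a reference that coasts from $t_c=T-\ell$. Suppose it has recoveries $u_j$ for the *windows* $I_j=[\tau_j,\tau_j+\Delta]\subset[0,t_c]$, $j=1,\dots,N$. Write $z=r-r^\dagger$, and let $z_j$ be the deviation of the $j$th recovery. Put

$$f(t,z)=g(t,r^\dagger+z)-g(t,r^\dagger),\qquad \Gamma(t)=\nabla_r g(t,r^\dagger),\qquad \nu(t,z)=f(t,z)-\Gamma(t)z.$$

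Let $P(t,t')$ be the matrix solution of $\partial_t^2P=\Gamma P$ with $P=0$ and $\partial_tP=I$ at $t=t'$, and let $V=\partial_tP$. The linearized effect at $t_c$ of an impulse at time $t$, and its average over a window, are

$$G(t)=\begin{bmatrix}P(t_c,t)\\V(t_c,t)\end{bmatrix},\qquad \bar G_j=\frac1\Delta\int_{I_j}G\,dt.$$

For $\xi=(x,v)\in\mathbb R^6$, let $\|\xi\|_S$ be the least amplitude $\|\hat u\|_\infty$ of an input that steers $\xi$ to zero in time $S$ under $\ddot x=\hat u$. This is a norm, and the minimum is attained by weak-* compactness.

Choose bounded measurable $3\times3$ *gains* $K_j(t)$ on $[0,t_c]$, with $K_j(t)=0$ for $t>\tau_j$. They assign an impulse lost at time $t$ to later windows. The unassigned part and the *weight* are

$$E(t)=G(t)-\sum_j\bar G_jK_j(t),\qquad w(t)=\max\Big\{\frac1\Delta,\ \frac1\Delta\sum_j\|K_j(t)\|+\max_{|p|\le1}\|E(t)p\|_\ell\Big\}. \tag{2}$$

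### B. Recovery Before the Terminal Coast

On $[0,t_c]$ the law commands

$$u=u^\dagger+\sum_j\big[\lambda_j(u_j-u^\dagger)+v_j\mathbf 1_{I_j}\big],\qquad v_j=-\frac1\Delta\int_0^{\tau_j}K_je\,dt,\qquad \lambda_j=|v_j|, \tag{3}$$

where

$$e=-\mathbf 1_Ou+\nu(t,z)-\sum_j\lambda_j\nu(t,z_j) \tag{4}$$

collects the lost thrust and the nonlinear blending error. The $j$th summands in (3) and (4) vanish before $\tau_j$, and $v_j$ depends only on the motion before $\tau_j$. These equations therefore define the command causally, one window start after another.

### C. Recovery During the Terminal Coast

Let $n^2$ bound $\|\nabla_rg\|$, and assume $\gamma:=n^2\ell^2<1$. From $t_c$ the law makes consecutive *attempts* $k=0,1,\dots$. Attempt $k$ starts from a deviation $\xi_k=(z,\dot z)$, lasts a time $S_k$, and commands

$$u=\hat u_k-f(t,z), \tag{5}$$

where $\hat u_k$ attains $\|\xi_k\|_{S_k}$. The first duration is $S_0=\theta\ell$, where $\theta\in[0,1]$ solves

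$$\frac{\theta^2}{2-\theta}=\frac{\|\xi_0\|_\ell}{1-\gamma}.$$

If the outage time during attempt $k$ is $(1-\gamma)\beta_k$, then $S_{k+1}$ is the largest root of

$$S^2=3\beta_kS+4\beta_kS_k. \tag{6}$$

Once a duration is zero, or the attempts have accumulated at a finite time, the command is zero.

To define the law for all outage sets, switch the engine off permanently if the weights $\lambda_j$ chosen so far sum to more than one, if $\|\xi_0\|_\ell>1-\gamma$, or if an attempt would end after $T$. None of these occurs for the outage sets covered by Theorem 3.

## IV. Theoretical Results: Number of Realizations Required

### A. Mathematical Preliminaries

The following assumptions apply to every result.

**(A1) Field.** The field $g$ and its first two $r$-derivatives are continuous on $[0,T]\times\mathbb R^3$, with $\|\nabla_rg\|\le n^2$ and $\|\nabla_r^2g\|\le H$.

**(A2) Propulsion.** The motion obeys (1), and any command in the unit ball is available. Mass variation is neglected.

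**(A3) Mission.** The arrival time and state are fixed, there are no path constraints, and the state and past outages are known exactly.

Two-body, restricted three-body and relative-motion models take the form (1) in nonrotating axes. They satisfy (A1) after a smooth cutoff outside the region of flight. The linear Clohessy–Wiltshire and Tschauner–Hempel models have $H=0$.

By (A1), $f$ is $n^2$-Lipschitz in $z$ and $|\nu(t,z)|\le H|z|^2/2$. Picard iteration gives $\|P(t,t')\|\le\sinh(n|t-t'|)/n$, read as $|t-t'|$ when $n=0$. Hence $M:=\max_{t'\le t}\|P(t,t')\|$ is bounded in terms of $n$ and $T$. Integrating the equation for $P$ gives, for $n|t-t'|\le1$,

$$\|P(t,t')-(t-t')I\|\le n^2|t-t'|^3,\qquad \|V(t,t')-I\|\le n^2|t-t'|^2. \tag{7}$$

### B. Main Theorems

**Theorem 1 (Logarithmically Many Realizations).** *Assume (A1)–(A3). There are $c\in(0,1)$ and $\Delta_0>0$, depending only on $n,H,T$, such that*

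$$N^*(c;\Delta,\Delta,\infty)\le\log_2(T/\Delta)\qquad\text{for }\Delta\le\Delta_0,$$

*with a list of single outages of length $\Delta$. Conversely, for each fixed $\eta\in(0,1)$,*

$$N^*(\eta;\Delta,\Delta,\infty)\ge(1-o(1))\frac{\ln(T/\Delta)}{\ln(1/\eta)}\qquad\text{as }\Delta\to0.$$

**Theorem 2 (Sharp Number of Realizations).** *Assume (A1)–(A3) and fix $\eta\in(0,1)$. Let $\ell$ and $\rho$ depend on $\Delta$ so that, as $\Delta\to0$,*

$$\ell/\Delta\to\infty,\qquad \ell^2/\Delta\to0,\qquad \rho/\Delta\to\infty,\qquad H\rho^2/\Delta\to0.$$

*If $H=0$, the last condition is void and $\rho=\infty$ is allowed. Then*

$$N^*(\eta;\Delta,\ell,\rho)=(1+o(1))\,\frac{\ln(T\Delta/\ell^2)}{\ln(1/\eta)}. \tag{8}$$

*Lists of single outages of length $\Delta$ attain this asymptotic value.*

The leading term does not depend on the gravity field. For $\ell=\Delta\ln(T/\Delta)$ it is $\ln(T/\Delta)/\ln(1/\eta)$. Realizations containing several MTEs cannot reduce it.

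The upper bounds follow from a certificate that needs no limit. In the setting of Section III, define

$$\bar\rho(t)=\max_j|z_j(t)|,\qquad \varepsilon=H\int_0^{t_c}w(t)\big(\bar\rho(t)+2M\Delta\big)^2dt,$$

$$\Theta(\beta)=(1-\gamma)^2\,\frac{(1-\delta)_+^2}{1+\delta},\qquad \delta=\frac{3\beta}{(1-\gamma)\ell}+2\sqrt{\frac{\beta}{(1-\gamma)\ell}}. \tag{9}$$

The function $\Theta$ is nonincreasing and tends to one as $\gamma$ and $\beta/\ell$ tend to zero.

**Theorem 3 (Recoverability Certificate).** *Assume (A1)–(A3). Take a reference, recoveries and gains as in Section III, with $n\ell<1$. The recovery law reaches the target at time $T$ for every outage set satisfying*

$$\int_{O\cap[0,t_c]}w\,dt+\varepsilon<\Theta\big(|O\cap[t_c,T]|\big). \tag{10}$$

*The expenditure $\int|u|\,dt$ exceeds the largest expenditure of the reference and its $N$ recoveries by at most $\Delta+\ell$.*

The proofs use Lemmas 1–5 of Section IV.C.

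**Proof of Theorem 3.** Put

$$L(t)=\int_0^tw|e|\,dt',\qquad \Lambda(t)=\sum_{\tau_j\le t}\lambda_j,\qquad \zeta=z-\sum_j\lambda_jz_j.$$

By (2) and (3), $\Lambda(t)\le L(t)$ and $\int_0^t|e|\le\Delta L(t)$. Subtracting the equations of motion gives the exact identity

$$\ddot\zeta=\Gamma\zeta+\sum_jv_j\mathbf 1_{I_j}+e,\qquad \zeta(0)=\dot\zeta(0)=0. \tag{11}$$

*Step 1: Bounding the command.* Suppose $L(t_1)\le1$ for some $t_1\le t_c$. For $t\le t_1$,

$$u=(1-\Lambda(t))u^\dagger+\sum_{\tau_j\le t}\big(\lambda_ju_j+v_j\mathbf 1_{I_j}\big).$$

Since $u_j$ vanishes on $I_j$, the $j$th summand has norm at most $\lambda_j$. Thus $|u|\le1$.

*Step 2: Bounding the accumulated loss.* On $[0,t_1]$, (11) gives $|\zeta|\le2M\Delta$, so $|z|\le\bar\rho+2M\Delta$. By (4),

$$|e|\le\mathbf 1_O+H(\bar\rho+2M\Delta)^2.$$

Hence $L(t_1)$ is at most the left side of (10), which is less than one. By continuity $L$ never reaches one, and the estimate holds at $t_1=t_c$.

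*Step 3: Entering the terminal coast.* On $[t_c,T]$ we have $\ddot z_j=u_j+f(t,z_j)$ with zero terminal data. Therefore $\|\ddot z_j\|_\infty\le1+\frac\gamma2\|\ddot z_j\|_\infty$, and so $\|(z_j,\dot z_j)(t_c)\|_\ell\le1/(1-\gamma)$. By (3) and (11),

$$(\zeta,\dot\zeta)(t_c)=\int_0^{t_c}Ge\,dt+\Delta\sum_j\bar G_jv_j=\int_0^{t_c}Ee\,dt.$$

Using (2),

$$\|\xi_0\|_\ell\le\frac{\Lambda(t_c)}{1-\gamma}+\int_0^{t_c}\|Ee\|_\ell\,dt\le\frac{L(t_c)}{1-\gamma}<\frac{\Theta(|O\cap[t_c,T]|)}{1-\gamma}.$$

Lemma 2 now shows that the target is reached.

Finally, on $[0,t_c]$ the command is a fixed convex combination of $u^\dagger$ and the $u_j$, plus corrections of total impulse at most $\Delta\Lambda(t_c)\le\Delta$. The remaining interval costs at most $\ell$. ∎

**Proof of the lower bounds in Theorems 1 and 2.** Fix $R>1/\eta$ and take $C_0$ and $s_{\max}$ from Lemma 5. Set

$$\ell'=\max\{\ell,\ C_0\Delta\ln(T/\Delta)\},\qquad a_0=C_0\ell'^2/\Delta.$$

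In both theorems $a_0\to0$, and eventually $\rho\ge12T\Delta$. Consider the disjoint intervals $(a_0R^i,a_0R^{i+1})$, $i\ge0$, that lie below $s_{\max}$. By Lemma 5, each must contain the time-to-go of an onset from any sufficient list. Thus

$$N^*\ge\big\lfloor\ln(s_{\max}/a_0)/\ln R\big\rfloor.$$

If $\ell'=\ell$, the numerator is $\ln(T\Delta/\ell^2)+O(1)$. Otherwise $\Delta\le\ell<\ell'$, and both the numerator and $\ln(T\Delta/\ell^2)$ equal $\ln(T/\Delta)+O(\ln\ln(T/\Delta))$. Let $\Delta\to0$ and then $R\downarrow1/\eta$. ∎

**Proof of the upper bound in Theorem 2.** Fix $1<R<1/\eta$ and $\sigma>0$ such that $W:=(1+\sigma)^2R$ satisfies $\eta W<1$. Fix $s_{\max}$ and $C$ as in Lemma 3. Place the windows of Lemma 3(i) with $s_1=\ell^2/(8\Delta)$.

Add windows starting at all multiples of $h=s_{\max}/(4k)$ in $[0,t_c-s_{\max}/4]$, where the integer $k\ge1$ satisfies $2Ch\le R-1$. For $t\le t_c-s_{\max}$, let $\tau$ be the first multiple of $h$ at or after $t$. Both $\tau$ and $\tau+s_{\max}/2$ start windows. If $\Delta$ is small, and in particular $\Delta\le h$, Lemma 3(ii) gives $\Delta w(t)\le R$.

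There is $\kappa$, depending only on $\eta,R,\sigma$, such that $\ell\ge\kappa\Delta$ and sufficiently small $\gamma$ imply

$$s_1\ge\max\{\Delta,2s_{\rm fix}\},\qquad \Delta w\le W\ \text{ on }[0,t_c],\qquad \Theta(\Delta)\ge\tfrac12(1+\eta W).$$

Moreover,

$$\varepsilon\le HTW(\rho+2M\Delta)^2/\Delta,$$

and $\varepsilon=0$ if $H=0$. So (10) holds for all $|O|\le\eta\Delta$ once $\ell\ge\kappa\Delta$ and the numbers $\Delta$, $\ell^2/\Delta$ and $H\rho^2/\Delta$ are small enough. The list and these thresholds do not depend on the reference.

The list has at most $\ln(T\Delta/\ell^2)/\ln R+O(1)$ members. Let $\Delta\to0$ and then $R\uparrow1/\eta$. ∎

**Proof of the upper bound in Theorem 1.** Apply Lemma 3(i) with $\ell=s_1=\Delta$, $R=5/2$ and $\sigma=1/7$. Then $s_{\rm fix}=5\Delta/6$, and $\Delta w\le8$ for $t>t_c-s_{\max}$. Choose $s_{\max}$ small enough that $2^{14}Hs_{\max}^4\le1/8$ and that Lemma 4 applies whenever $S\le2s_{\max}$.

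Add two windows, starting at $t_c-s_{\max}$ and $t_c-s_{\max}/2$. By Lemma 3(ii), $\Delta w\le C_1$ on all of $[0,t_c]$, with $C_1$ depending only on $n,H,T$. For small $\Delta$ the number of windows is at most

$$3+\frac{\ln(6s_{\max}/\Delta)}{\ln(5/2)}\le\log_2(T/\Delta).$$

Every window starts within $2s_{\max}$ of $T$. By Lemma 4, the given recoveries can be replaced by recoveries with $\bar\rho^2\le1024\,\Delta s_{\max}^3$. Also $\bar\rho=0$ before $t_c-s_{\max}$. Consequently, for small $\Delta$,

$$\varepsilon\le2^{14}Hs_{\max}^4+8HM^2C_1T\Delta\le\tfrac14.$$

Choose $c\in(0,1)$ so that $C_1c\le1/4$ and $\Theta(c\Delta)>1/2$ for small $\Delta$. Then (10) holds whenever $|O|\le c\Delta$. ∎

**Corollary 1 (One-Outage Margins Cover Repeated Outages).** *Assume (A1)–(A3). For each $\eta\in(0,1)$ there are $\kappa=\kappa(\eta)$ and $c_1=c_1(\eta,n,H,T)>0$ with the following property. Let $\Delta\le c_1$ and $H\rho^2\le c_1\Delta$. If a reference coasts for the final $\kappa\Delta$ and can recover from every single outage of length $\Delta$ with excursion at most $\rho$, then it is $\eta\Delta$-tolerant.*

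*Proof.* Take $\ell=\kappa\Delta$ in the proof of the upper bound in Theorem 2. ∎

**Corollary 2 (Optimal Values).** *Assume (A1)–(A3), $H=0$ and $\rho=\infty$. Fix the initial state, a sufficient list and an objective $J(u^\dagger)$. Among references that coast for the final $\ell$, let $J_{\rm list}$ be the infimum of $J$ over those with a recovery for every member of the list. Let $J_{\rm tol}(b)$ be the infimum over the $b$-tolerant ones. Then*

$$J_{\rm tol}(\eta\Delta)\le J_{\rm list}\le J_{\rm tol}(\Delta).$$

*Proof.* The first inequality is the definition of sufficiency. For the second, the law of a $\Delta$-tolerant reference yields the recoveries $(1-\mathbf 1_{O_j})u[O_j]$. ∎

For convex $J$, the problem defining $J_{\rm list}$ is convex. Tolerance also gives a probabilistic guarantee in any field. Under any random outage model, the law of a $b$-tolerant reference succeeds on the event $\{|O|\le b\}$. No independence or Markov property is needed.

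### C. Supporting Lemmas

#### 1. Field-Free Steering

**Lemma 1.** *Let $S>0$.*

*(i) On an interval of length $S$, any integral $m_0$ and any first moment $m_1$ about an endpoint are produced by an input that is linear in $(m_0,m_1)$ and has amplitude at most $4|m_1|/S^2+3|m_0|/S$. In particular, $\|(x,v)\|_S\le4|x|/S^2+3|v|/S$.*

*(ii) For $0<\theta\le1$, $\ \|\xi\|_{\theta S}\le(2-\theta)\theta^{-2}\|\xi\|_S$.*

*Proof.* On $[0,S]$, use $3m_0/S-4m_1/S^2$ on the first half and $4m_1/S^2-m_0/S$ on the second. Reflection handles the other endpoint. An input steers $(x,v)$ to zero exactly when $\int\hat u=-v$ and $\int t\hat u=x$. This proves (i).

For (ii), take an optimal input on $[0,S]$ and remove its part on $[\theta S,S]$. By (i), the two moments of that part about $\theta S$ can be reproduced on $[0,\theta S]$ with amplitude at most $(2d^2+3d)\|\xi\|_S$, where $d=(1-\theta)/\theta$. Finally, $1+3d+2d^2=(2-\theta)/\theta^2$. ∎

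#### 2. Arrival in Finite Time

**Lemma 2.** *Let $\beta=|O\cap[t_c,T]|$. If $(1-\gamma)\|\xi_0\|_\ell<\Theta(\beta)$, then the commands of Section III.C are admissible and reach the target at time $T$.*

*Proof.* The hypothesis gives $\delta<1$ and $\theta\le1-\delta$, because $\theta^2/(2-\theta)$ is increasing.

*Step 1: Bounding the total duration.* By (6), $S_{k+1}\le3\beta_k+2\sqrt{\beta_kS_k}$. If $\sum_{i\le k}S_i\le\ell$, the Cauchy–Schwarz inequality gives

$$\sum_{i\le k+1}S_i\le\theta\ell+\frac{3\beta}{1-\gamma}+2\sqrt{\frac{\beta\ell}{1-\gamma}}=(\theta+\delta)\ell\le\ell.$$

By induction, all attempts end by time $T$.

*Step 2: Bounding the command.* Lemma 1(ii) gives $\|\xi_0\|_{S_0}\le1-\gamma$, unless $\xi_0=0$, which is trivial. Suppose $\|\xi_k\|_{S_k}\le1-\gamma$. During attempt $k$,

$$\ddot z=\hat u_k-\mathbf 1_Ou.$$

Thus $z$ is the planned field-free path, which ends at rest at zero, plus the response to $-\mathbf 1_Ou$. Let $U$ be the amplitude of $u$ during the attempt. Then $|z|\le(1-\gamma+U)\ell^2/2$, and (5) gives

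$$U\le1-\gamma+\tfrac\gamma2(1-\gamma+U).$$

Hence $U\le1$.

*Step 3: Passing to the next attempt.* The attempt ends with $|\dot z|\le(1-\gamma)\beta_k$ and $|z|\le(1-\gamma)\beta_kS_k$. If $\beta_k=0$, the deviation is zero. Otherwise Lemma 1(i) and (6) give $\|\xi_{k+1}\|_{S_{k+1}}\le1-\gamma$, which continues the induction.

If there are infinitely many attempts, then $\beta_k\to0$, so the deviation vanishes at their accumulation time. In either case the spacecraft then coasts along the reference, and later outages have no effect. ∎

#### 3. Weights on a Geometric Grid

**Lemma 3.** *Fix $R>1$ and $\sigma>0$. The following holds for every sufficiently small $s_{\max}\in(0,T/2]$, uniformly over references, when $\Delta\le\ell\le T/2$.*

*(i) Put $s_{\rm fix}=R\Delta/(2(R-1))$. Let $s_1\in[\Delta,s_{\max})$ exceed $s_{\rm fix}$, and define $s_{j+1}=R(s_j-\Delta/2)$. Start a window at $t_c-s_j$ for each $s_j<s_{\max}$. There are at most $1+\ln\big(s_{\max}/(s_1-s_{\rm fix})\big)/\ln R$ such windows. For $t>t_c-s_{\max}$, gains can be chosen so that*

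$$\Delta w(t)\le(1+\sigma)\max\Big\{R+\frac{3(R-1)\Delta}{\ell},\ \frac{4\Delta s_1}{\ell^2}+\frac{3\Delta}{\ell}\Big\}.$$

*(ii) Suppose two windows start at $\tau$ and $\tau+s_{\max}/2$, and $\Delta$ is sufficiently small. For $t\le\tau$, gains can be chosen so that $\Delta w(t)\le1+C(\tau-t+\Delta)$. The constant $C$ and the threshold for $\Delta$ depend only on $n,T,s_{\max}$.*

*Proof.* Put $\chi=n^2s_{\max}^2$, $s=t_c-t$ and $\bar s_j=s_j-\Delta/2$.

*Step 1: One window.* The count follows from $s_j-s_{\rm fix}=R^{j-1}(s_1-s_{\rm fix})$. By (7), for $s<s_{\max}$,

$$G(t)=\begin{bmatrix}s(I+O(\chi))\\I+O(\chi)\end{bmatrix},\qquad \bar G_j=\begin{bmatrix}\bar s_j(I+O(\chi))\\I+O(\chi)\end{bmatrix},$$

with absolute implied constants.

For $s_j\le s<s_{j+1}$, use only window $j$, and choose $K_j$ to cancel the position block of $E$. Then $K_j=(s/\bar s_j)(I+O(\chi))$, with $1\le s/\bar s_j\le R$. The velocity block of $E$ has norm at most $R-1+O(R\chi)$. Lemma 1(i) gives

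$$\Delta w\le R+3(R-1)\Delta/\ell+O(R\chi).$$

For $s<s_1$, set all gains to zero. Then $\Delta w\le\max\{1,(1+\chi)(4\Delta s_1/\ell^2+3\Delta/\ell)\}$. Taking $\chi$ small proves (i).

*Step 2: Two windows.* For (ii), put $\tau'=\tau+s_{\max}/2$ and solve $\bar GK+\bar G'K'=G(t)$ for the two windows, so that $E=0$. Transport this equation from time $t_c$ to time $\tau$ by the state transition matrix. This replaces $G(t')$ by the matrix with blocks $P(\tau,t')$ and $V(\tau,t')$, which is Lipschitz in $t'$ with a constant depending only on $n,T$. The equation becomes

$$\left(\begin{bmatrix}0&P(\tau,\tau')\\I&V(\tau,\tau')\end{bmatrix}+O(\Delta)\right)\begin{bmatrix}K\\K'\end{bmatrix}=\begin{bmatrix}0\\I\end{bmatrix}+O(\tau-t).$$

Since $P(\tau,\tau')=-\frac12s_{\max}(I+O(\chi))$, the coefficient matrix has a uniformly bounded inverse for small $\Delta$. Hence $\|K-I\|+\|K'\|\le C(\tau-t+\Delta)$. ∎

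#### 4. Late Recoveries Can Be Taken Close to the Reference

**Lemma 4.** *Let $I_0=[\tau,\tau+\Delta]\subset[0,T]$ and $S=T-\tau$. Suppose $6n^2S^2\le1$ and $32HS^4\le1$. If a reference has a recovery for $I_0$, then it has one with excursion at most $(128\Delta S^3)^{1/2}$.*

*Proof.* Let $u_1$ be a recovery with deviation $z_1$ and excursion $\rho$, where $\rho^2>128\Delta S^3$. It suffices to construct a recovery with excursion at most $0.6\rho$, since the construction can be repeated. Note that $\rho>4S\Delta$.

Work on $[\tau,T]$. Put $d=u_1-u^\dagger$, and let $m=|d|^2/8$ outside $I_0$ and $m=0$ on $I_0$. The parallelogram law gives

$$\tfrac12|u_1+u^\dagger|\le1-m. \tag{12}$$

*Step 1: A large excursion forces a large reserve.* Fix $t_0\in[\tau,T]$ and put $Q=\int|t-t_0|\,m\,dt$. We have $\ddot z_1=d+f(t,z_1)$, with zero position and velocity at both ends. Integrate from $\tau$ for times before $t_0$, and from $T$ for times after $t_0$. This gives

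$$\rho\le\int|t-t_0||d|\,dt+\tfrac12n^2S^2\rho,\qquad\text{so}\qquad \rho\le2\int|t-t_0||d|\,dt\le2S^2.$$

On $I_0$ we have $|d|\le1$. Applying Cauchy–Schwarz outside $I_0$ gives $\rho\le2S\Delta+4S\sqrt Q$. Therefore

$$Q\ge\rho^2/(64S^2).$$

*Step 2: Canceling a disturbance.* Let $A=\int m>0$, and choose $t_0$ to split this mass equally. Let $\mu_-$ and $\mu_+$ be the restrictions of $2m/A$ to the left and right of $t_0$. They are probability densities, with means $t_-<t_+$. With $D=t_+-t_-$, we have $Q=AD/2$. For $e\in L^1([\tau,T];\mathbb R^3)$ define

$$\mathcal Ke=-\mu_-\int\frac{t_+-t}{D}\,e\,dt-\mu_+\int\frac{t-t_-}{D}\,e\,dt.$$

Then $e+\mathcal Ke$ has zero integral and zero first moment, and

$$|\mathcal Ke|\le\frac{S\|e\|_1}{Q}\,m\le\frac{64S^3\|e\|_1}{\rho^2}\,m. \tag{13}$$

The function $y[e](t)=\int(t-t')_+(e+\mathcal Ke)(t')\,dt'$ therefore vanishes with its derivative at both ends. To bound it, write

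$$\mathcal Ke=-\mu_-\int e\,dt-(\mu_+-\mu_-)\int\frac{t-t_-}{D}\,e\,dt.$$

The kernel $(t-t')_+$ is at most $S$ and is $1$-Lipschitz in $t'$. Since $\mu_+$ lies to the right of $\mu_-$, its integral against $\mu_+-\mu_-$ is at most $D$ in absolute value. Thus $|y[e]|\le3S\|e\|_1$.

*Step 3: Constructing the new recovery.* Consider the equation

$$e=-\tfrac12u^\dagger\mathbf 1_{I_0}+f\big(t,\tfrac12z_1+y[e]\big)-\tfrac12f(t,z_1).$$

Its right side is a contraction on $L^1$ with constant $3n^2S^2\le1/2$. At $e=0$ it has norm at most $\Delta/2+HS\rho^2/8$. The fixed point therefore satisfies

$$\|e\|_1\le\Delta+HS\rho^2/4\le\rho^2/(64S^3).$$

By (12) and (13), the command equal to zero on $I_0$ and to $\frac12(u_1+u^\dagger)+\mathcal Ke$ afterward is admissible. By the fixed-point equation its deviation is $\frac12z_1+y[e]$, so it is a recovery. Since $\rho\le2S^2$, its excursion is at most $\rho/2+3\rho^2/(64S^2)\le0.6\rho$. ∎

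#### 5. A Gap in the List Hides an Unrecoverable Outage

**Lemma 5.** *Let $\eta\in(0,1)$ and $R>1/\eta$. There are $C_0$ and $s_{\max}\in(0,T]$, depending only on $\eta,R,n,H,T$, with the following property. Suppose*

$$\ln(T/\Delta)\ge1,\qquad \ell'\ge C_0\Delta\ln(T/\Delta),\qquad C_0\ell'^2/\Delta\le a\le s_{\max}/R.$$

*Then there is a reference that coasts on $[T-\ell',T]$ and satisfies both of the following.*

*(i) Every outage set with $|O|\le\Delta$ and $T-\inf O\notin(a,Ra)$ has a recovery of excursion at most $12T\Delta$.*

*(ii) Some single outage of length $\eta\Delta$ has no recovery. In particular, the reference is not $\eta\Delta$-tolerant.*

*Proof.* Choose $\sigma\in(0,1/4)$ such that

$$(1-2\sigma)\,\eta\,\big((1-\sigma)R-\sigma\big)>(1+2\sigma)^2. \tag{14}$$

Take $C_0\ge\max\{20,1/\sigma\}$, and take $s_{\max}$ with $18n^2s_{\max}^2\le\sigma$ and $3Hs_{\max}^4\le\sigma$. The hypotheses give $\ell'^2\le\sigma\Delta a$, $\ell'<a$ and $\Delta\le\sigma^3a$. Throughout this proof the independent variable is the time-to-go $s=T-t$.

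*Step 1: Constructing the reference.* Put $a_1=(1-\sigma)Ra$, which exceeds $a$ by (14). Define the unused throttle

$$m(s)=\begin{cases}1,&0\le s\le\ell',\\(1+\sigma)\Delta/s,&\ell'<s\le a,\\0,&a<s\le a_1,\\1,&a_1<s\le T.\end{cases}$$

Starting from the target at $s=0$, integrate the coupled equations

$$(r^\dagger)''=g+u^\dagger,\qquad u^\dagger=(1-m)\hat q,\qquad q''=\Gamma^{\mathsf T}q,\qquad \hat q=q/|q|,$$

with $q(0)=0$ and $|q'(0)|=1$. Set $u^\dagger=0$ wherever $m=1$. Estimate (7) also applies to $\Gamma^{\mathsf T}$, and gives

$$(1-\sigma)s\le|q(s)|\le(1+\sigma)s\qquad(s\le s_{\max}). \tag{15}$$

So $q$ does not vanish on the thrust arc, and the solution exists on $[0,T]$. Its value at $s=T$ defines the initial state.

*Step 2: Building a correction operator.* Let $O$ be as in (i), with onset at time-to-go $s_O$. If $s_O\le\ell'$, the reference itself is a recovery. Otherwise define $S$ and $\varphi$ as follows.

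- If $\ell'<s_O\le a$, put $S=s_O$ and $\varphi(s)=\mathbf 1_{(\ell',S]}(s)/(sS)$.
- If $s_O\ge Ra$, put $S=Ra$ and $\varphi(s)=\mathbf 1_{(a_1,S]}(s)/(\sigma sS)$.

In both cases the outages remove no reference thrust at $s>S$, and

$$1-\frac{\ell'}S\le\int s\varphi\,ds\le1,\qquad S\int\varphi\,ds\le2+\ln\frac S{\ell'},\qquad S\varphi\le\frac{m}{(1+\sigma)\Delta}.$$

For $e\in L^1([0,S];\mathbb R^3)$ put $\mathcal Ke=-\varphi\int se\,ds+\psi$. Here $\psi$ is the input on $[0,\ell']$ from Lemma 1(i) that makes both moments of $e+\mathcal Ke$ vanish. It must supply a first moment of size at most $\ell'\|e\|_1$ and an integral of size at most $(3+\ln(S/\ell'))\|e\|_1$. Hence

$$|\psi|\le\frac{13+3\ln(S/\ell')}{\ell'}\,\|e\|_1\le\frac{16\|e\|_1}{C_0\Delta}.$$

The operator $\mathcal K$ is linear. The supports of $\varphi$ and $\psi$ are disjoint, so

$$|\mathcal Ke|\le\frac{\|e\|_1}{(1+\sigma)\Delta}\,m. \tag{16}$$

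Let $y[e](s)=\int_s^S(s'-s)(e+\mathcal Ke)\,ds'$. It vanishes with its derivative at $s=0$ and $s=S$. Since $\ell'(1+\ln(S/\ell'))\le S$,

$$|y[e]|\le\int s\,|e+\mathcal Ke|\,ds\le9S\|e\|_1.$$

*Step 3: Proving (i).* Consider the map

$$e\mapsto-\mathbf 1_O(u^\dagger+\mathcal Ke)+f(t,y[e])$$

on the ball $\|e\|_1\le(1+\sigma)\Delta$. On this ball (16) gives $|u^\dagger+\mathcal Ke|\le1$. The image therefore has norm at most $\Delta+9n^2S^2(1+\sigma)\Delta\le(1+\sigma)\Delta$. The Lipschitz constant is at most $1/(1+\sigma)+\sigma/2<1$, so the map has a fixed point.

At the fixed point, the command $(1-\mathbf 1_O)(u^\dagger+\mathcal Ke)$ has deviation $y[e]$. It is thus a recovery, with excursion at most $9S(1+\sigma)\Delta\le12T\Delta$.

*Step 4: Proving (ii).* Suppose $u$ is a recovery for the outage $s\in[a_1-\eta\Delta,a_1]$. No bound on its excursion is assumed. All integrals below are over $[0,a_1]$. Put

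$$X=\int s(1-\hat q\cdot u)\,ds,\qquad Y=\int sm\,ds.$$

The integrand of $X$ is nonnegative, and $u=0$ during the outage. Therefore

$$X\ge\eta\Delta\big((1-\sigma)R-\sigma\big)a,\qquad Y\le\tfrac12\ell'^2+(1+\sigma)\Delta a\le(1+2\sigma)\Delta a. \tag{17}$$

The deviation $z$ and its derivative vanish at $s=0$ and $s=a_1$. Two integrations by parts give $\int q\cdot(z''-\Gamma z)\,ds=0$. Since $z''-\Gamma z=u-u^\dagger+\nu$,

$$\int|q|(1-\hat q\cdot u)\,ds=\int|q|m\,ds+\int q\cdot\nu\,ds. \tag{18}$$

It remains to control the last term. Let $Z=\max|z|$. Integration from $s=a_1$ gives $Z\le\int s|u-u^\dagger|\,ds+\frac12n^2a_1^2Z$. Also

$$|u-u^\dagger|\le|u-\hat q|+m,\qquad |u-\hat q|^2\le2(1-\hat q\cdot u).$$

By Cauchy–Schwarz, $Z\le2(a_1\sqrt X+Y)$. Since $Y\le a_1^2/2$, we obtain $Z^2\le8a_1^2(X+Y)$. Consequently,

$$\Big|\int q\cdot\nu\,ds\Big|\le\frac{(1+\sigma)a_1^2}{4}HZ^2\le3Hs_{\max}^4(X+Y)\le\sigma(X+Y).$$

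Equations (15) and (18) now give $(1-2\sigma)X\le(1+2\sigma)Y$. Together with (17), this contradicts (14). ∎

## V. Analytical Example: Field-Free Rendezvous

For $g=0$ the certificate can be evaluated by hand. Here $\gamma=\varepsilon=0$, and the error terms in Lemma 3(i) vanish over the whole flight. Take $\ell=\Delta$ and write $s=t_c-t$.

*Geometric windows.* With $R=5/2$ and $s_1=\Delta$, the weight satisfies $\Delta w\le7$. Since

$$\Theta(\Delta/36)=\frac{49}{204}>\frac7{36},$$

the design is $(\Delta/36)$-tolerant. For $T=1000\Delta$ it needs ten realizations. This guarantee includes outages in the last moments before arrival.

*Adjacent windows.* Start windows at $s=\Delta,2\Delta,3\Delta,\dots$. For $j\Delta\le s<(j+1)\Delta$, the gain $K_j=sI/((j-\frac12)\Delta)$ gives

$$\Delta w\le1+\frac{12}{2j-1}.$$

Since $\Theta(0)=1$, any number of outages with total duration at most $5\Delta/6$ is recoverable, provided they occur at least $31\Delta$ before the coast. The small uniform constant in the first case is thus largely due to the final approach. Away from it, outage time is charged at close to its actual duration.

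## VI. Conclusion

In the model studied here, a logarithmic number of single-outage realizations protects a reference against every outage pattern whose total duration is a fixed fraction of a small design duration. Under the coast and excursion conditions of Theorem 2, that fraction can be any $\eta<1$, and (8) gives the exact leading-order tradeoff between the guarantee and the size of the design problem. The proof also shows where the realizations belong. A bounded number cover the cruise, and the rest approach arrival geometrically, with successive times-to-go in a ratio close to $\eta$.

The results have definite limits. The counts are asymptotic in $\Delta$, and the constant in Theorem 1 may be small for long or unstable transfers. The lower bound concerns lists that must work for every reference, so a particular reference may need fewer realizations. We have not determined whether the excursion condition can be removed from Theorem 2 for nonlinear fields. Mass variation, navigation error and path constraints are also left open.
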